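# Maximal order of iterations with vector coefficients and one matrix inversion: a treewidth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-step iterations for sparse semilinear systems which keep their matrices frozen during a cycle and may use function values, inner products and arbitrary componentwise rational coefficients. Arithmetic is exact, and the number of vector operations is bounded independently of the dimension. One step may solve several linear systems at once, on a pattern whose treewidth is comparable to that of the Jacobian. For every class of sparsity graphs closed under subgraphs we prove a dichotomy. If the treewidth is unbounded, the maximal order of $s$ steps on generic systems is exactly $s+1$. If it is bounded, derivative-free iterations with one factorization reach an order exponential in $s$. For large tridiagonal systems with block tridiagonal solves, the maximal order is exactly $2^{s-1}+1$.

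*Mathematics Subject Classification:* 65H10, 65F50, 68Q17.

*Key Words and Phrases:* Nonlinear system, Derivative-free iteration, Vector coefficients, Maximal order, Treewidth.

## 1. Introduction

Performing $s$ Newton-type steps with the same matrix gives convergence order $s+1$ [2]. Zhanlav and Otgondorj [1] seek much higher orders from one matrix inversion by multiplying the corrections by vectors, built from componentwise products and quotients of function values. They state orders four and five for two steps, and six to eight for three steps. Their programme raises a basic question: on which systems can vector operations replace new factorizations, and how much order can they gain?

We show that for sparse systems the answer is governed by treewidth. Our model, defined in Section 2, allows a bounded number of exact vector operations and several right-hand sides per step. On a class of patterns closed under subgraphs, vector coefficients give exponential growth of the order if the treewidth is bounded, and no gain otherwise. There is also no gain on generic systems on large grids in any dimension $d\ge2$. For large tridiagonal systems with block tridiagonal solves we find the exact maximal orders $2,3,5,9,17,\dots$. In particular, the orders stated in [1] cannot hold for general coupled systems, and no other rational choice of the vector coefficients achieves them.

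The Kung–Traub bound [3], proved by Colbrook [4], and its analogue for systems, proved by Castro Marín [5], count evaluations. They do not limit the order per linear solve. The closest result known to us is by Heo et al. [6]. For state-space models they relate depth to the derived length of a Lie algebra, obtain approximation order $2^k$ with $k$ layers, and prove an error lower bound for one layer. Theorem 6 uses the same link with solvable Lie algebras. It gives a sharp bound at every depth, and allows divisions, inner products and position-dependent coefficients.

Our constructions use Fer's factorization [7], precision doubling for power series [8], the colouring of Curtis, Powell and Reid [12], and chordal elimination [13]. The proof of Theorem 5 borrows ideas from pointer chasing [9], differential communication bounds [10] and zero-chains [11].

Section 2 defines the iterations and states the main theorems. Section 3 contains the constructions and Section 4 the upper bounds. Section 5 completes the proofs and compares the results with [1].

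## 2. Multi-step iterations with frozen matrices

Products and quotients of vectors are componentwise, and $\mathbf 1=(1,\dots,1)^T$. Let $G$ be a graph on $\{1,\dots,n\}$, with treewidth $\operatorname{tw}G$. A matrix has *pattern* $G$ if its nonzero off-diagonal entries lie on edges of $G$. We consider systems

$$F(u)=Bu+g(u)=0,\tag{2.1}$$

where $B$ has pattern $G$ and $g(u)=(g_i(u_i))_i$ is smooth. Fix $\gamma\ne0$. At the current point $x$ put

$$A=[x,x+\gamma F(x);F],\qquad \sigma=F(x)^TF(x),$$

where $[\cdot,\cdot;F]$ is the usual componentwise divided difference. A number is *frozen* if it is a rational function of $\sigma$ and the entries of $A$.

Fix a *host graph* $H\supseteq G$ on the same vertices, for example the pattern of the triangular factors of $A$. An *iteration* is a fixed list of instructions that starts from $x$ and frozen vectors and produces $x^+$. The instructions are of three kinds.

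- **Local operation:** a componentwise sum, difference, product or quotient, an evaluation of $F$, or multiplication by a frozen matrix with pattern $G$.
- **Sum:** $u\mapsto(\sum_iu_i)\mathbf 1$. This provides inner products and access to single entries.
- **Solve:** $(u^1,\dots,u^w)\mapsto S^{-1}(u^1,\dots,u^w)$, where $S$ is a frozen $w\times w$ block matrix whose blocks have pattern $H$.

The *size* $m$ is the number of vectors produced. We assume that $\sigma\mathbf 1$ is one of the sums. The *level* of a vector is the largest number of solves on a chain of instructions leading to it. The iteration has *$s$ steps* if all levels are at most $s$. The upper bounds below allow all these frozen matrices, while the constructions factorize only one.

The order is measured on the quadratic systems

$$F(u)=Bu+b+cu^2.\tag{2.2}$$

Write $b=-Bx^*-c(x^*)^2$ and $x=x^*+he$. We require that no denominator in the iteration vanish identically. Then $x^+-x^*$ is a rational function of $(h,x^*,e,B,c)$, and the *order* is its order of vanishing along $h=0$. This is the order on almost every system in almost every direction. A classical estimate $\|x^+-x^*\|=O(\|x-x^*\|^\rho)$ at simple roots implies order at least $\rho$.

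For a class $\mathcal C$ of graphs and $s\ge1$, let $\rho_{\mathcal C}(s)$ be the supremum of the numbers $\rho$ with the following property. For some $m$, every $G\in\mathcal C$ admits an $s$-step iteration of size at most $m$ and order at least $\rho$, with $\operatorname{tw}H\le m(\operatorname{tw}G+1)$.

**THEOREM 1.** *Let $\mathcal C$ be closed under subgraphs, or let it consist of planar graphs of bounded degree.*

*(a) If $\mathcal C$ has unbounded treewidth, then $\rho_{\mathcal C}(s)=s+1$ for all $s$.*

*(b) If $\mathcal C$ has bounded treewidth, then $\rho_{\mathcal C}(s)\ge2^{\lfloor(s-1)/10\rfloor}+1$.*

*The equality in (a) also holds for the class of grids $\{1,\dots,L\}^d$, $L\ge1$, for each fixed $d\ge2$.*

**THEOREM 2.** *Let $G=H$ be the path on $n\ge5$ vertices. There is an $s$-step iteration of order at least $2^{s-1}+1$ which solves only with $A$ and has size independent of $n$. If $n\ge n_0(m,s)$, no $s$-step iteration of size $m$ has higher order.*

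## 3. Construction of higher-order derivative-free iterations

In this section $x^*$ is a simple root of a smooth map $F$, and $h=\|x-x^*\|$. Constants in $O(\cdot)$ may depend on $F$.

**LEMMA 1.** *Let $P\ge1$, $\tilde A=F'(x^*)+O(h)$ and $y=x-\tilde A^{-1}F(x)$. Let $R(v)=\sum_{p=0}^PR_p(v,\dots,v)$, where $R_0=F(y)$ and the other $R_p$ differ by $O(h^P)$ from the Taylor coefficients of $F(y+v)-\tilde Av$. Let $v(\tau)=\sum_{N\ge1}v_N\tau^N$ be the formal solution of*

$$\tilde Av+\tau R(v)=0.\tag{3.1}$$

*Then $x^+=y+\sum_{N<P}v_N$ satisfies $x^+-x^*=O(h^{P+1})$.*

*Proof.* We have $R_0=O(h^2)$ and $R_1=O(h)$. The vector $-\tilde Av_N$ is the sum of the terms $R_p(v_{N_1},\dots,v_{N_p})$ with $\sum N_i=N-1$. Induction gives

$$v_N=O(h^{N+1}),\qquad R_p(v_{N_1},\dots,v_{N_p})=O(h^{2+\sum N_i}).$$

Put $\bar v=x^+-y$. In $\tilde A\bar v+R(\bar v)$ the terms with $\sum N_i\le P-2$ cancel, and the others are $O(h^{P+1})$. This expression differs from $F(x^+)$ by $O(h^{P+2})$, and the root is simple. $\square$

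It remains to compute $v_1,\dots,v_{P-1}$ in about $\log P$ steps.

Call $F$ a *chain system of width $k$*, where $n>2k$, if the following holds. For $i\le n-k$, the component $F_i$ depends only on $u_i,\dots,u_{i+k}$, and its derivatives in $u_i$ and $u_{i+k}$ are nonzero at $x^*$. The last $k$ components depend only on the first $k$ and the last $k$ unknowns.

Such a system need not be semilinear. Cyclic two-term systems, like the test problems of [1], have width one. A tridiagonal system with nonzero off-diagonal entries has width two once its first equation is moved to the end.

**THEOREM 3.** *For chain systems of width $k$ there is an $s$-step method with $x^+-x^*=O(h^{2^{s-1}+1})$ wherever $A$ is defined. It uses only solves with $A$, values of $F$, componentwise operations, sums and shifts. Their number is bounded in terms of $k$ and $s$.*

*Proof.* Put $P=2^{s-1}$ and $\tilde A=A$. The first step computes $y$ and $\phi^q=A^{-1}e_{n-k+q}$ for $1\le q\le k$. Call the vectors of level at most one *known*.

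Give each of the first $k$ unknowns its own colour, and colour the others by their index modulo $k+1$. No equation contains two unknowns of one colour. Evaluate $F$ at the points $y+\sigma^P\sum_\nu j_\nu\chi_\nu$, where $0\le j_\nu\le P$ and $\chi_\nu$ is the indicator of colour $\nu$. Tensor-product interpolation gives the coefficients of $R$ as known vectors, with error $O(\sigma^P)$.

Let $\Phi_i$ consist of rows $i,\dots,i+k-1$ of $(\phi^1,\dots,\phi^k)$. It is invertible, because a solution of the first $n-k$ homogeneous equations with $k$ consecutive zeros vanishes. For a vector $z$ put $C_i=\Phi_i^{-1}(z_i,\dots,z_{i+k-1})^T$. Variation of constants gives

$$C_{i+1}-C_i=\theta_i(Az)_i,\qquad \theta_i=\Phi_{i+1}^{-1}e_k/A_{i,i+k}\ne0\qquad(i\le n-k).\tag{3.2}$$

Write $(\Sigma u)_i=\sum_{j<i}u_j$. Formula (3.2) has two consequences.

First, $A^{-1}$ is expressed by one layer of running sums $\Sigma$. The choice $C=\Sigma(\theta u)$ gives a vector $\tilde z$ with $(A\tilde z)_i=u_i$ for $i\le n-k$, and

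$$A^{-1}u=\tilde z+\sum_q(u-A\tilde z)_{n-k+q}\,\phi^q.\tag{3.3}$$

Second, $\Sigma u$ costs one step. Solve the $k$ systems with right-hand sides $u_i\theta_i^{(q)}/|\theta_i|^2$, padded by zeros. Take the $q$-th component of $C_i-C_1$ for the $q$-th solution, and add over $q$. The result is $(\Sigma u)_i$ for $i\le n-k+1$. The remaining entries follow by adding single entries of $u$.

An *iterated sum of length $p$* is a vector $\Sigma(a_p\Sigma(\cdots\Sigma a_1))$ with known $a_j$. Consider products of a known vector, at most one iterated sum, and single entries of further iterated sums, of total length at most $N$. Let $\mathcal E_N$ consist of sums of such products. The identity

$$(\Sigma u)(\Sigma v)=\Sigma(u\,\Sigma v+v\,\Sigma u+uv)$$

gives $\mathcal E_N\mathcal E_{N'}\subseteq\mathcal E_{N+N'}$. Shifts preserve $\mathcal E_N$, since $(\Sigma u)_{i+1}=(\Sigma u)_i+u_i$, and so does taking an entry. By (3.3), $A^{-1}\mathcal E_N\subseteq\mathcal E_{N+1}$. Hence $v_N\in\mathcal E_N$, with a number of terms independent of $n$.

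Finally, we evaluate the iterated sums of length less than $P$ in $s-1$ steps. They occur in the first column of the solution of

$$Y_1=I,\qquad Y_{i+1}=(I+M_i)Y_i,$$

where $M_i$ is the $P\times P$ matrix with subdiagonal $(a_1)_i,\dots,(a_{P-1})_i$ and zeros elsewhere. One step gives $Z=I+\Sigma M$. The sequence $Z_i^{-1}Y_i$ satisfies the same kind of recurrence, with

$$\tilde M_i=(Z_i+M_i)^{-1}M_i(Z_i-I).$$

If all $M_i$ vanish above the $d$-th subdiagonal, then all $\tilde M_i$ vanish above the $2d$-th. After $s-1$ repetitions the coefficient is zero, and $Y_i$ is the product of the computed factors $Z_i$. Lemma 1 completes the proof. $\square$

**THEOREM 4.** *Let $\operatorname{tw}G\le k$, where $1\le k<n$, and let $j\ge0$. There is a $(10j+1)$-step iteration for (2.1), with $\operatorname{tw}H=k$ and size bounded in terms of $k$ and $j$, such that $x^+-x^*=O(h^{2^j+1})$ wherever it is defined. It factorizes one matrix. Its other solves are triangular, with entries $0,\pm1$.*

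*Proof.* Take a $k$-tree $H\supseteq G$. Its vertices can be ordered so that the last $k$ form a clique $\mathcal R$, and the later neighbours of every other vertex $i$ form a $k$-clique $\mathcal N(i)$. If $\mathcal N(i)\ne\mathcal R$, call the first vertex $p$ of $\mathcal N(i)$ the parent of $i$. Then $\mathcal N(i)\subset\{p\}\cup\mathcal N(p)$. Let $T_i$ be the subtree rooted at $i$.

Let $J$ be a generic matrix with pattern $H$. Elimination creates no fill [13], so $J=LDU$. Here $L^T$ and $U$ are unit upper triangular, with off-diagonal entries only at $(i,t)$ for $t\in\mathcal N(i)$. The matrix $D$ is diagonal apart from one block on $\mathcal R$.

Let $\Phi$ and $\Psi$ be the columns of $J^{-1}$ and $J^{-T}$ indexed by $\mathcal R$; subscripts select rows. We show how to apply $J^{-1}$ when these columns are known. Since $(U\Phi)_i=0$ for $i\notin\mathcal R$, the system $Uz=r$ reads

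$$z_{\mathcal R}=r_{\mathcal R},\qquad z_i=r_i+\Phi_iC_i,\qquad C_i=\Phi_{\mathcal N(i)}^{-1}z_{\mathcal N(i)}.$$

If $p$ is the parent of $i$, and $\theta_i$ is the column of $\Phi_{\mathcal N(i)}^{-1}$ belonging to $p$, then

$$C_i=C_p+\theta_ir_p.\tag{3.4}$$

Taking $r=e_p$ and using $D_{pp}=(JU^{-1}e_p)_p$, we obtain

$$D_{pp}=J_{pp}+\sum_{i\text{ child of }p}Q_{ip}\theta_i,\qquad Q_{it}=\sum_{l\in T_i}J_{tl}\Phi_l\quad(t\in\mathcal N(i)).\tag{3.5}$$

The last block of $D$ is $\Phi_{\mathcal R}^{-1}$.

The quantity $Q_{it}$ equals $J_{ti}\Phi_i$ plus the sum of $Q_{lt}$ over the children $l$ of $i$ with $t\in\mathcal N(l)$. This is a triangular system. One step therefore yields all $Q_{it}$ and copies $\Phi_{\mathcal N(i)}$ and $\Psi_{\mathcal N(i)}$ to the vertex $i$. A second step yields $D$.

After this preparation, (3.4) applies $U^{-1}$ in two steps: a copy from the parent and a sum over ancestors. The same formulas with $\Psi$ apply $L^{-T}$. Transposing the two procedures applies $U^{-T}$ and $L^{-1}$. Thus $J^{-1}$ and $J^{-T}$ each cost four steps.

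These formulas require nonsingular pivots and nonsingular $\Phi_{\mathcal N(i)}$ and $\Psi_{\mathcal N(i)}$. Let $U_0$ have all admissible entries equal to one. The requirements hold for $E=U_0^TU_0$, because then $\det\Phi_{\mathcal N(i)}=\pm\det\Phi_{\mathcal N(p)}$. Hence, for each $A$, they hold for $A+\mu E$ with finitely many exceptions $\mu$.

Put $P=2^j$ and $\tilde A=A+\sigma^PE$, and compute $y$ in the first step. The map $v\mapsto F(y+v)-Av$ acts componentwise. Interpolating it at $v=i\sigma^P\mathbf 1$, $0\le i\le P$, gives a componentwise polynomial $R$ as required in Lemma 1.

Now take $J=\tilde A+\tau R'(v(\tau))$. Its off-diagonal entries are frozen, and the formulas above hold over $\mathbb R[\tau]/(\tau^N)$. Suppose we know the truncations $\bar v,\bar\Phi,\bar\Psi$ below degree $N$. For $N=1$ these are frozen. We can then apply $J^{-1}$ and $J^{-T}$ modulo $\tau^N$.

Let $I_{\mathcal R}$ denote the columns of $I$ indexed by $\mathcal R$. Modulo $\tau^{2N}$,

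$$v\equiv\bar v-J^{-1}\big(\tilde A\bar v+\tau R(\bar v)\big),\qquad \Phi\equiv\bar\Phi-J^{-1}(J\bar\Phi-I_{\mathcal R}),$$

and likewise for $\Psi$. The residuals are divisible by $\tau^N$, so the inverses are needed only modulo $\tau^N$. They are computed componentwise, since $\tilde A\bar v$, $\tilde A\bar\Phi$ and $\tilde A^T\bar\Psi$ have degree less than $N$.

Updating first $v$ and then $\Phi,\Psi$ doubles $N$ in $2+4+4$ steps. After $j$ doublings we apply Lemma 1. $\square$

## 4. Upper bounds for the order of convergence

For a system (2.2) and a number $h\ne0$, put $f=F(x)/h$ and $\hat c=hc$. Then

$$F(x+h\xi)=h\,\big[f+A\xi+\hat c\,\xi(\xi-\gamma f)\big].\tag{4.1}$$

Thus $x,A,f,\hat c$ are independent parameters. The root is $x^*=x+h\,\xi(A,f,\hat c)$, where $\xi$ is analytic near $\hat c=0$ and equals $-A^{-1}f$ there.

We keep $h,x,A$ fixed and replace $(f,\hat c)$ by $(f,\hat c)+\sum_{j=1}^M\epsilon_jd_j$. In the *frozen run*, all frozen numbers keep their values at $\epsilon=0$. By (4.1), the result of a local operation at a vertex is a smooth function of its operands and of $f,\hat c$ at that vertex and its neighbours.

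Write $[j]=\{1,\dots,j\}$ and $[0]=\emptyset$. Let $\partial_I$ be the mixed derivative at $\epsilon=0$, taken once in each $\epsilon_i$ with $i\in I$.

**LEMMA 2.** *Fix a nonsingular $A^0$ with pattern $G$, a vector $f^0$, integers $M,q$ and $\kappa>0$. Suppose that, wherever the iteration is defined, there are a vertex $p$ and directions $d_1,\dots,d_M$ of norm at most one, at most $q$ of which change $\hat c$, such that:*

*(i) in the frozen run, $\partial_I$ of every sum vanishes for $I\ne\emptyset$;*

*(ii) in the frozen run, $\partial_{[M]}x^+_p=0$;*

*(iii) at the point $(A^0,f^0,0)$, the same directions give $|\partial_{[M]}\xi_p|\ge\kappa$.*

*Then the order is at most $q+1$.*

*Proof.* By (i), $\sigma$ is constant modulo $(\epsilon_1^2,\dots,\epsilon_M^2)$. So (ii) also holds for the actual iteration.

At $h=0$ we have $x=x^*$, $A=B+2\operatorname{diag}(cx^*)$ and $f=Ae$. Hence $(h,x^*,e,B,c)\mapsto(h,x,A,f,c)$ is a local analytic change of coordinates wherever $h=0$ and $A$ is nonsingular.

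Suppose that the order is at least $q+2$. For a dense set of $(x,A,f,c)$, the iteration is then defined for small $h\ne0$, and $(x^+-x^*)/h^{q+2}$ is analytic near $(0,x,A,f,c)$. Choose such a point with $(A,f)$ so near $(A^0,f^0)$ that (iii) holds with $\kappa/2$ at $(A,f,hc)$ for all small $h$. This is possible because the directions are bounded. Then

$$|\partial_{[M]}(x^+-x^*)_p|\ge|h|\kappa/2.$$

A bounded direction in $\hat c$ has size $O(1/h)$ in $c$. The same derivative is therefore $O(h^{q+2-q})=O(h^2)$, a contradiction. $\square$

### 4.1. Graphs containing large walls

Take the grid with $r$ rows and $2r$ columns, and keep the vertical edge from $(i,j)$ to $(i+1,j)$ only when $i+j$ is even. An *$r$-wall* is any subdivision of this graph.

**THEOREM 5.** *For all $m,s,\Delta$ there is $\delta>0$ with the following property. Suppose that $G$ has maximum degree at most $\Delta$ and contains an $r$-wall, and that $\operatorname{tw}H+1\le\delta r^2$. Then every $s$-step iteration of size at most $m$ has order at most $s+1$.*

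*Proof.* Put $N=s+1$ and $\ell=\lfloor r/(CN)\rfloor$, where $C$ is a large absolute constant. We verify Lemma 2 with $M=N$ and $q=s$.

*Step 1: a circuit that multiplies matrices.* Let $A^0=I-W$, where $W$ carries weights on an acyclic orientation of part of the wall. Then $K=(A^0)^{-1}$ records the signal produced at each vertex by a unit source at another.

Use $2\ell$ rows as wires, directed from left to right. Within two columns we can scale the wires. We can also, on disjoint pairs of adjacent wires, add a multiple of one to the other. Three such additions and a sign change exchange two adjacent wires.

We build $N$ consecutive blocks of $O(\ell)$ columns each. A block begins with $\ell$ input wires above $\ell$ output wires, and the output wires are set to zero. In $2\ell-1$ rounds of exchanges, each output wire $a$ crosses each input wire $b$ once. Just before this crossing in block $j$, we add wire $b$ to wire $a$, mark a vertex $p_j(a,b)$ on wire $a$, and subtract wire $b$ again. The marked vertex is chosen to have a single incoming edge, of weight one.

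The outputs are then permuted, in $\ell$ rounds of odd–even transpositions, and become the inputs of the next block. They keep their labels. Thus the input labels of each block can be permuted at will without moving the marked vertices. The outputs of block $N$ end in $\ell$ *terminals*.

A unit source at $p_j(a,b)$ produces the value one at $p_{j+1}(a',b')$ if $b'=a$, and zero otherwise. It produces nothing in earlier blocks.

Put $f^0=-A^0\mathbf 1$, so that $\xi=\mathbf 1$, and $f^0=0$ at the marked vertices. Let $\alpha_j$ be a vector supported on the marked vertices of block $j$. We also regard it as an $\ell\times\ell$ matrix. Take

$$d_1=(\alpha_1,0),\qquad d_j=(-\alpha_j/2,\ \alpha_j/2)\quad(j\ge2).$$

At $(A^0,f^0,0)$ the vector $z=\xi-\mathbf 1$ satisfies, modulo the squares $\epsilon_j^2$,

$$A^0z+\epsilon_1\alpha_1+\sum_{j\ge2}\epsilon_j\alpha_j(z+z^2/2)=0.$$

Here $z$ is divisible by $\epsilon_1$, so $z^2=0$. In the Neumann series only the increasing order of the blocks contributes. On the terminals we obtain the matrix product

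$$\partial_{[N]}\xi=(-1)^N\alpha_N\cdots\alpha_1\mathbf 1.\tag{4.2}$$

*Step 2: disjoint territories.* Root an optimal tree decomposition of $H$. Repeatedly take a lowest node whose subtree contains more than $\ell^2/(2N^2)$ remaining marked vertices. Put its bag into $Z_0$ and discard the vertices of that subtree. This happens at most $2N^3$ times. Finally add the terminals to $Z_0$. Every component of $H-Z_0$ then contains at most $\ell^2/(2N^2)$ marked vertices.

Let $Z_\nu$ be the set of vertices within $G$-distance $\nu$ of $Z_0$, and put $D=2Nm|Z_m|$. We have $|Z_m|\le(\Delta+1)^m(2N^3\delta r^2+\ell)$ and $r\ge\delta^{-1/2}$. For small $\delta$ it follows that

$$|Z_m|\le\ell^2/4,\qquad N(D/\ell^2+m/\ell)\le N^{-N}/4.\tag{4.3}$$

Colour the components of $H-Z_0$ with colours $1,\dots,N$, and let $V_j$ be the union of those of colour $j$. Let $E_j$ be the set of pairs $(a,b)$ with $p_j(a,b)\in V_j\setminus Z_m$. Call $(a_0,\dots,a_N)$ *good* if $(a_j,a_{j-1})\in E_j$ for all $j$.

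Choose the sequence, the input labels and the colours uniformly and independently at random. The vertices $p_j(a_j,a_{j-1})$ are then independent and uniform in their blocks. With probability at least $1/2$ they avoid $Z_m$ and lie in distinct components. So we can fix labels and colours for which at least $N^{-N}\ell^{N+1}/2$ sequences are good. This fixes $A^0$.

*Step 3: each step advances by one block.* Take $\alpha_j$ supported on $E_j$, and impose the following linear conditions on it.

- (C1) For $0\le i\le j-2$, the derivative $\partial_{[i]\cup\{j\}}$ of every sum vanishes, and that of every result of a solve is supported in $V_j\setminus Z_m$.
- (C2) The derivative $\partial_{[j]}$ of every sum vanishes.

Put $V_j^\nu=V_j\setminus Z_{m-\nu}$. Let $u$ be produced by the $\nu$-th instruction, with $\nu=0$ for the data. For $I\ne\emptyset$ and $j=\max I$ we claim:

- (a) $\partial_Iu=0$ unless $I=[i]\cup\{j\}$ with $0\le i<j$;
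- (b) if $i\le j-2$, then $\partial_{[i]\cup\{j\}}u$ is supported in $V_j^\nu$;
- (c) $\partial_{[j]}u$ vanishes if $u$ has level at most $j-2$, and is supported in $V_j^\nu$ if $u$ has level $j-1$.

The claim holds for $\nu=0$, and we proceed by induction. Sums and solves are linear, so they inherit (a), and (b) is (C1). Statement (c) follows from (C2) for sums and from the increase of level for solves.

For a local operation, the chain rule writes $\partial_Iu$ at a vertex $p$ as a sum over partitions of $I$. Each term contains one derivative of an operand for each part, taken at $p$ or a neighbour. A factor supported in $V_{j'}^{\nu-1}$ forces $p\in V_{j'}^\nu$. Since the $V_{j'}$ are disjoint, a nonzero term has at most one factor of type (b). It also has at most one factor $\partial_{[i]}$. This gives (a) and (b).

For $I=[j]$, only the terms $\partial_{[j]}$ and $\partial_{[j-1]}\cdot\partial_{\{j\}}$ remain. The latter is supported in $V_j^\nu$. It vanishes at levels at most $j-2$, where its first factor is supported in $V_{j-1}^{\nu-1}$. This proves (c).

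Condition (i) of Lemma 2 follows from (a), (C1) and (C2). Since $x^+$ has level at most $N-1$, statement (c) gives (ii) at every terminal.

We next count the conditions (C1), imposing them in the order of the instructions. By (b) for the earlier instructions, the differentiated right-hand side of a solve is supported in $V_j$. The blocks of $S$ and $S^{-1}$ with columns in $V_j$ and rows outside $V_j$ have equal rank, since $S$ maps one kernel onto the other. This rank is at most $w|Z_0|$. So each solve contributes at most $2w|Z_m|$ conditions for each $i$.

Thus (C1) defines a subspace $T_j\subseteq\mathbb R^{E_j}$ of codimension at most $D$, which **depends only on $\alpha_1,\dots,\alpha_{j-2}$**. Condition (C2) defines $T_j'\subseteq T_j$ of further codimension at most $m$.

*Step 4: the product survives.* Choose $\alpha_1,\dots,\alpha_N$ successively as standard Gaussian vectors in $T_1',\dots,T_N'$. Put $v_0=\mathbf 1\in\mathbb R^\ell$ and $v_j=\alpha_jv_{j-1}$. Given the earlier choices, $v_j$ has mean zero and covariance at most $|v_{j-1}|^2I$. Hence $\mathbb E|v_j|^2\le\ell^{j+1}$.

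Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections of $\mathbb R^{\ell\times\ell}$ onto $\mathbb R^{E_j}\ominus T_j$ and $T_j\ominus T_j'$. Then

$$\mathbb E\,v_j(a)^2=\sum_{b:(a,b)\in E_j}\mathbb E\,v_{j-1}(b)^2-\mathbb E|\Pi_j(e_av_{j-1}^T)|^2-\mathbb E|\Pi_j'(e_av_{j-1}^T)|^2.\tag{4.4}$$

The matrices $e_av_{j-1}^T$ are orthogonal, so the last terms sum over $a$ to at most $m\,\mathbb E|v_{j-1}|^2\le m\ell^j$.

We have $\Pi_1=0$. For $j\ge2$, condition on $\alpha_1,\dots,\alpha_{j-2}$, which fixes $\Pi_j$. By the covariance bound for $v_{j-1}$, the terms with $\Pi_j$ sum to at most $D\,\mathbb E|v_{j-2}|^2\le D\ell^{j-1}$.

When (4.4) is iterated, the main term counts the good sequences, and a loss at stage $j$ is multiplied by at most $\ell^{N-j}$. By (4.3),

$$\mathbb E|v_N|^2\ge N^{-N}\ell^{N+1}/4.$$

On the other hand, $\mathbb E\prod_j|\alpha_j|^2\le\ell^{2N}$. So some choice has $|v_N|>\kappa'\prod_j|\alpha_j|$, where $\kappa'>0$ depends only on $N$ and $\ell$. Normalizing the $\alpha_j$ preserves (C1) and (C2), and (4.2) gives (iii) at some terminal. $\square$

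### 4.2. Tridiagonal systems

**THEOREM 6.** *If $G=H$ is a path with $n\ge n_0(m,s)$ vertices, every $s$-step iteration of size $m$ has order at most $2^{s-1}+1$.*

*Proof.* We verify Lemma 2 with $M=2^s$, $q=2^{s-1}$, $A^0=\operatorname{tridiag}(-1,2,-1)$ and $f^0=-A^0\mathbf 1$. It suffices to find directions whose norms are bounded in terms of $m,s,n$, with $\kappa$ depending only on these numbers.

Since these bounds are uniform, we may perturb the matrices of the frozen run slightly and pass to a limit afterwards. So we assume that every solve is a block tridiagonal system with invertible off-diagonal blocks. Variation of constants, as in (3.2)–(3.3), replaces it by one layer of running sums $\Sigma$, together with local operations and sums. Levels now count the operations $\Sigma$. We write $m$ again for the new size, which is bounded in terms of the old one.

*Step 1: the state of the iteration.* In the *virtual run*, each sum instruction returns a prescribed number, initially its unperturbed value. At the cut between sites $k$ and $k+1$ define a state $z$, whose coordinates are arranged in layers.

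- Layer $0$ contains the prescribed numbers.
- Layer $\lambda$, for $1\le\lambda\le s$, contains $\sum_{j\le k}u_j$ for each instruction $\Sigma u$ of level $\lambda$.
- Layer $s+1$ contains $\sum_{j\le k}u_j$ for the operand $u$ of each sum instruction.

There are at most $2m$ coordinates. Let $k'\ge k$. By induction on $\nu$, the result of the $\nu$-th instruction on $[k-m+\nu,\,k'+1+m-\nu]$ is a smooth function of $z$ and of the data $f,\hat c$ on $[k-m,\,k'+1+m]$. For a result of level $\lambda$, only the layers up to $\lambda$ enter.

Divide the interior of the path into *cells* of $2m+6$ sites, and perturb only the four middle sites of each cell. The map carrying the state across a cell depends only on the perturbations in that cell. It is triangular: it fixes layer $0$ and adds to every other coordinate a function of lower layers.

Use the unperturbed maps to identify the states at all cuts between cells, and put the unperturbed state at $z=0$. All cell maps are then triangular and equal the identity at $\epsilon=0$.

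Let $\mathfrak t_\lambda$ consist of the vector fields in $z$ whose components depend only on strictly lower layers and vanish in layers $0,\dots,\lambda$. Then

$$[\mathfrak t_\lambda,\mathfrak t_\lambda]\subseteq\mathfrak t_{\lambda+1}.\tag{4.5}$$

*Step 2: the state of the solution.* At $A=A^0$, describe $\xi$ at the cut $k$ by the pair $(\eta,\zeta)$ with $\xi_i=\eta+i\zeta$ for $i=k,k+1$. The unperturbed state is $(1,0)$, and $f^0$ vanishes at interior sites. If only one of $f_i,\hat c_i$ is perturbed, crossing site $i$ adds

$$\big(f_i+\hat c_i(\eta+i\zeta)^2\big)(-i,1)$$

to $(\eta,\zeta)$. This is a polynomial of degree at most three in $i$. By Vandermonde's theorem, on any cell a direction in $f$ can produce either of the fields $\partial_\eta,\partial_\zeta$. Likewise a direction in $\hat c$ can produce any of

$$\eta^2\partial_\zeta,\qquad\zeta^2\partial_\eta,\qquad\eta^2\partial_\eta-2\eta\zeta\partial_\zeta.$$

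Up to a factor two, brackets of one field of each kind give

$$\eta\partial_\zeta,\qquad\zeta\partial_\eta,\qquad\eta\partial_\eta-\zeta\partial_\zeta.\tag{4.6}$$

Each field in (4.6) is in turn a nonzero multiple of a bracket of two fields in (4.6).

*Step 3: realizing brackets.* Consider functions that are polynomial in $\eta,\zeta$ and smooth in $z,\epsilon$. We work modulo the ideal generated by the $\epsilon_i^2$ and by the monomials of degree $M+1$ in $(z,\epsilon)$. All cell maps preserve this ideal.

A *gadget* is a run of consecutive cells, with directions for the variables $\epsilon_i$, $i\in I$, whose joint state map acts on these functions as

$$1+\epsilon_I(X+Y),\qquad \epsilon_I=\prod_{i\in I}\epsilon_i.$$

Here $X$ is a field in $z$ and $Y$ is a field in $(\eta,\zeta)$. Scaling one direction scales $X+Y$. A single cell with one direction is a gadget with $X\in\mathfrak t_0$.

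Place $2K$ gadgets in a row. Let the odd ones use a set $I$ and have fields $Z_i=X_i+Y$. Let the even ones use a disjoint set $I'$ and have fields $Z_i'=X_i'+Y'$. Suppose that all $X_i,X_i'$ lie in $\mathfrak t_\lambda$, and scale the gadgets by numbers $\alpha_i$ and $\beta_i$, respectively.

Require that $\sum\alpha_i=\sum\beta_i=0$, and that $\sum\alpha_iX_i$ and $\sum\beta_iX_i'$ have zero Taylor polynomials of degree $M$. These are at most $D=D(m,s)$ linear conditions on each of $\alpha$ and $\beta$. The operators $\epsilon_I\sum\alpha_iZ_i$ and $\epsilon_{I'}\sum\beta_iZ_i'$ then vanish, and therefore

$$\prod_{i=1}^K(1+\alpha_i\epsilon_IZ_i)(1+\beta_i\epsilon_{I'}Z_i')=1+\epsilon_I\epsilon_{I'}\sum_{i\le j}\alpha_i\beta_j[Z_i,Z_j'].$$

Take $K=2D+1$, and let $U$ be the upper triangular $K\times K$ matrix of ones. Choose an admissible unit vector $\beta$ such that $U\beta$ satisfies the conditions on $\alpha$. Put $\alpha=U\beta/|U\beta|^2$. Then $\sum_{i\le j}\alpha_i\beta_j=1$, and $|\alpha|\le\|U^{-1}\|\le2$.

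By (4.5), the whole row is a gadget with $X\in\mathfrak t_{\lambda+1}$ and second field $[Y,Y']$. Apply this construction $s$ times, starting from Step 2. On any $(2K)^s$ consecutive cells we obtain a gadget with bounded directions and

$$I=[M],\qquad X\in\mathfrak t_s,\qquad Y=\eta\partial_\zeta.$$

Only a fixed set of $2^{s-1}$ of its variables changes $\hat c$.

*Step 4: restoring the sums.* Place $2m+1$ such gadgets in a row, with fields $X_j+\eta\partial_\zeta$. Scale them by a unit vector $\mu$ with $\sum\mu_jX_j(0)=0$. From now on we compute modulo the $\epsilon_i^2$.

The virtual state is unperturbed before the first gadget, and hence also after the last one. So the operands of the sum instructions add up to the prescribed numbers. By induction on the instructions, the virtual run coincides with the frozen run. This proves (i).

At the cuts bounding the gadgets, the layers up to $s$ are unperturbed, because $X_j\in\mathfrak t_s$. Hence (ii) holds at both sites adjacent to each such cut.

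However, across the $j$-th gadget the derivative $\partial_{[M]}$ of $\zeta=\xi_{k+1}-\xi_k$ jumps by $\mu_j$. Some $|\mu_j|$ is at least $(2m+1)^{-1/2}$. At one of the four adjacent sites we then have $|\partial_{[M]}\xi_p|\ge|\mu_j|/4$, which is (iii). $\square$

## 5. Maximal orders and comparison with known iterations

*Proof of Theorem 2.* Combine Theorems 3 and 6. $\square$

*Proof of Theorem 1.* Part (b) follows from Theorem 4 with $k=\max(1,\operatorname{tw}G)$. For $n=1$ all solves are divisions, and Lemma 1 gives every order.

In part (a), the iteration $x_{j+1}=x_j-A^{-1}F(x_j)$ with $x_0=x$ multiplies the error by $O(h)$ at each step. So $\rho_{\mathcal C}(s)\ge s+1$. By Theorem 5, it remains to find graphs $G\in\mathcal C$ of bounded degree that contain $r$-walls, with $r\to\infty$ and $\operatorname{tw}G=o(r^2)$.

The excluded grid theorem [14] states that every graph of sufficiently large treewidth has a given grid as a minor. Walls have degree at most three, so such a graph contains an $r$-wall as a subgraph. If $\mathcal C$ is closed under subgraphs, the wall itself belongs to $\mathcal C$, and its treewidth is $O(r)$.

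A planar graph $G$ has a square grid minor whose side is at least a constant multiple of $\operatorname{tw}G$ [15]. This settles the planar case.

The grid $\{1,\dots,L\}^d$ has treewidth at most $L^{d-1}$. It suffices to find in it a subdivided square grid with side of order $L^{d/2}$. For even $d$, take the product of Hamiltonian paths in two copies of $\{1,\dots,L\}^{d/2}$.

For odd $d$, the same device gives a $Q\times Q\times L$ grid with $Q=L^{(d-1)/2}$. In its $Q\times L$ face draw $t=\lfloor\sqrt L\rfloor$ adjacent lanes, running back and forth with nested turns. Their product with the third factor consists of $tQ$ disjoint paths, with at least $(Q-2t)\lfloor L/t\rfloor$ straight cross-sections. Each cross-section is a $t\times Q$ grid. Taking the same Hamiltonian path in each gives the required subdivision. $\square$

Table 1: Maximal orders on large generic systems

| Number of steps $s$ | 1 | 2 | 3 | 4 | 5 |
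|---|---|---|---|---|---|
| Tridiagonal systems (Theorem 2) | 2 | 3 | 5 | 9 | 17 |
| Grids with $d\ge2$ (Theorem 1) | 2 | 3 | 4 | 5 | 6 |

**REMARK 1.** The schemes (2.1) and (3.1) of [1], with coefficients that are componentwise rational functions of values of $F$, are two-step and three-step iterations in our sense. On large generic tridiagonal systems their orders are therefore at most three and five. On large generic grid systems with $d\ge2$ they are at most three and four.

**REMARK 2.** This does not conflict with the experiments in [1]. Those test systems map the line $\mathbb R\mathbf 1$ to itself, and the starting points lie on it. The secant identity then shows that $A\mathbf 1$ is a multiple of $\mathbf 1$. All iterates remain on the line, so the observed orders are those of scalar methods.

**REMARK 3.** For bounded treewidth, a new factorization costs $O(n)$ operations. So, within the classes of Theorem 1, vector coefficients raise the order only where a factorization is already as cheap as a solve, up to a constant factor.

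## 6. Conclusions

In the frozen-matrix model of Section 2, and for classes of patterns closed under subgraphs, vector coefficients can exceed the order $s+1$ if and only if the treewidth is bounded. In that case the order grows at least exponentially. For large tridiagonal systems with block tridiagonal solves, its exact value is $2^{s-1}+1$.

The constructions establish attainability in exact arithmetic. Their size grows quickly with $s$, and we make no claim about rounding errors or running time. We have not determined the exact growth rate for bounded treewidth. Theorem 5 also does not cover individual graphs, such as expanders, whose walls are small compared with their treewidth.
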